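\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\play}[3]{\langle #1\mid #2\mid #3\rangle}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lfix}{L_{\mathrm{Fix}}}
\newcommand{\Lres}{L_{\mathrm{Reset}}}

\title{Progress by Counting Signs:\\ Short Proofs for Primal-Dual Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukada, Unno, Padon and Shoham describe many verification algorithms as instances of one primal-dual procedure, parameterized by a Lagrangian. Their main general theorem is progress: if one side always accumulates its candidates by joins, and joins are taken only where the Lagrangian is suitably monotone, then the loop repeats no candidate on either side.

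We prove this theorem by counting. The values of the Lagrangian on the candidates form a matrix with a triangular sign pattern, so the round in which a candidate was produced can be read off its row or column. One argument covers both sequences of candidates and both choices of the accumulating side.

We also revisit two theorems about particular Lagrangians. We give a one-paragraph proof that, of two induction-dual transition systems, at least one has a safe conjunctive inductive invariant. For fixed-point logic over linear integer arithmetic, we show that the soundness theorem as printed is vacuous or false, depending on how its hypothesis is read. We prove soundness for a modified Lagrangian that resets the histories of inner predicates, assuming that the ranking functions for greatest fixed points can order any two distinct arguments either way.
\end{abstract}

\section{Introduction}

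A common way to verify a program is to let a search for a proof and a search for a counterexample take turns, each answering the latest proposal of the other. Such a dialogue can go around in circles. The usual remedy is to give one participant a memory: CEGAR~\cite{cegar} keeps its predicates, and ICE learning~\cite{ice} keeps its examples.

Tsukada, Unno, Padon and Shoham~\cite{source} explain this remedy in general terms. They score a counterexample candidate $x$ against a proof candidate $y$ by a \emph{Lagrangian} $L(x,y)$, where a negative value favors $x$ and a positive value favors $y$. Their progress theorem~\cite[Theorem~2.9]{source} says that monotone accumulation on one side prevents repetition on both. It supports their termination theorems and dictates the design of each of their Lagrangians, and we take it to be their main theorem.

The proof in~\cite{source} is already short. It fixes the accumulating side and makes two arguments by contradiction. The first treats the other side. The second treats the accumulating side, after reducing to consecutive candidates by antisymmetry of the order. The opposite choice of accumulating side is left to the reader. An earlier result for synthesis, due to L\"oding, Madhusudan and Neider~\cite{alf}, follows a strictly shrinking sequence of sets of consistent concepts.

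In this paper we replace these arguments by one observation. Let $\alpha_1,\alpha_2,\dots$ be the counterexample candidates and $\beta_0,\beta_1,\dots$ the proof candidates. Whichever side accumulates, the signs of $L(\alpha_i,\beta_j)$ are
\[
\begin{array}{c|ccccc}
 & \beta_0 & \beta_1 & \beta_2 & \beta_3 & \cdots\\ \hline
\alpha_1 & - & + & + & + & \cdots\\
\alpha_2 & - & - & + & + & \cdots\\
\alpha_3 & - & - & - & + & \cdots
\end{array}
\]
Row $i$ has $i$ minus signs and column $j$ has $j$ plus signs, so no candidate occurs twice. Triangular patterns of this kind are familiar in learning theory~\cite{hlm,erm}. Here they give a proof with no case distinction between the two sequences and no use of antisymmetry.

Two other theorems of~\cite{source} come with longer arguments, and we treat them as well. Our contributions are as follows.
\begin{enumerate}
\item We prove the progress theorem by counting signs, under the monotonicity assumptions of its original proof (Theorem~\ref{thm:progress}).
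\item We shorten to one paragraph the proof of the theorem that makes the Lagrangian of primal-dual Houdini well defined~\cite[Theorem~4.3 and Appendix~A]{source}. The proof applies to arbitrary induction-dual systems, finite or infinite (Theorem~\ref{thm:houdini}).
\item We give a two-equation counterexample to the non-vacuous reading of the soundness theorem for fixed-point logic~\cite[Theorem~7.2]{source}. We then change one evaluation rule and prove soundness of the changed Lagrangian, over the integers and for sufficiently rich sets of ranking functions (Theorem~\ref{thm:sound}).
\end{enumerate}

Sections~\ref{sec:progress}, \ref{sec:houdini} and~\ref{sec:fix} present these results in order and can be read independently. None of their proofs relies on a result of~\cite{source}. Section~\ref{sec:related} discusses related work.

\section{Lagrange Duality and Progress}\label{sec:progress}

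This section recalls the procedure of~\cite{source} and proves the main theorem.

\subsection{The Primal-Dual Procedure}

\begin{definition}[Lagrangian~\cite{source}]
Let $X$ and $Y$ be sets, and let $P$ be a totally ordered complete lattice with a distinguished element $0$. A \emph{Lagrangian} is a map $L\colon X\times Y\to P$. We say that $X$ \emph{admits joins} if it is a join semilattice and $x\sqsubseteq x'$ implies $L(x,y)\ge L(x',y)$ for all $y$. Dually, $Y$ \emph{admits joins} if it is a join semilattice and $y\sqsubseteq y'$ implies $L(x,y)\le L(x,y')$ for all $x$.
\end{definition}

\begin{algorithm}[ht]
\caption{The primal-dual procedure of~\cite{source}}\label{alg:pd}
\begin{algorithmic}[1]
\State choose $\alpha\in X$ and $\beta\in Y$
\Loop
\State \textbf{if} $\inf_x L(x,\beta)\ge0$ \textbf{then return} $(\mathtt D,\beta)$
\State choose $\delta\in X$ with $L(\delta,\beta)<0$
\State $\alpha\gets\delta$, or $\alpha\gets\alpha\sqcup\delta$ if $X$ admits joins \label{ln:alpha}
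\State \textbf{if} $\sup_y L(\alpha,y)\le0$ \textbf{then return} $(\mathtt P,\alpha)$
\State choose $\gamma\in Y$ with $L(\alpha,\gamma)>0$
\State $\beta\gets\gamma$, or $\beta\gets\beta\sqcup\gamma$ if $Y$ admits joins \label{ln:beta}
\EndLoop
\end{algorithmic}
\end{algorithm}

Consider a finite or infinite run of Algorithm~\ref{alg:pd}. Let $\beta_0$ be the initial value of $\beta$. For $i\ge1$, let $\alpha_i$ and $\beta_i$ be the values assigned in round $i$, if the run reaches those assignments. The run \emph{accumulates on $X$} if it always takes the join in line~\ref{ln:alpha}, and \emph{accumulates on $Y$} if it always takes the join in line~\ref{ln:beta}.

\subsection{Progress}

\begin{theorem}[{Progress, \cite[Theorem~2.9]{source}}]\label{thm:progress}
In a run of Algorithm~\ref{alg:pd} that accumulates on $X$ or on $Y$, the values $\alpha_1,\alpha_2,\dots$ are pairwise distinct, and so are $\beta_0,\beta_1,\dots$.
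\end{theorem}

\begin{proof}
Consider the matrix $M_{ij}=L(\alpha_i,\beta_j)$, where $i\ge1$ and $j\ge0$. Either form of update gives $M_{i,i-1}<0<M_{ii}$. Accumulation on $Y$ makes the rows non-decreasing, and accumulation on $X$ makes the columns non-increasing. In both cases $M_{ij}$ is therefore negative for $j<i$ and positive for $j\ge i$. So the row of $\alpha_i$ has exactly $i$ negative entries, and the column of $\beta_j$ has exactly $j$ positive entries. Thus each value determines its index.
\end{proof}

\begin{remark}
Our statement makes explicit two conventions that the proof in~\cite{source} also uses. Neither can be dropped. First, the arbitrary initial value of $\alpha$ is not counted: if $X$ is a singleton and $L$ is constantly $-1$, then $\alpha_1$ equals it. Second, a join is taken only on a side with the required monotonicity. For example, let $X=Y=\{0\sqsubset1\}$, with $L(0,0)=-1$ and $L=1$ elsewhere, so that only $Y$ admits joins. If joins were taken on both sides, the choices $\delta=\gamma=0$ would keep the run at $(\alpha,\beta)=(1,0)$ forever.
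\end{remark}

\begin{remark}
The proof uses joins only to obtain the signs $M_{i,i-1}<0<M_{ii}$ and to sort the rows or the columns. It therefore applies unchanged to preorders, and to the variant in~\cite[Remark~2.6]{source} that replaces $\beta$ by any $y\sqsupseteq\beta$ with $L(\alpha,y)>0$.
\end{remark}

\section{The Lagrangian for Primal-Dual Houdini}\label{sec:houdini}

The Lagrangian that~\cite{source} assigns to primal-dual Houdini~\cite{pdh} is defined by cases, and a theorem is needed to show that the cases do not overlap. This section proves that theorem directly, in the general form of~\cite[Section~4.4]{source}.

\subsection{Induction Duality}

A \emph{transition system} $S$ consists of a set $|S|$ of states, a relation $\to_S$ on $|S|$, and sets $I_S,B_S\subseteq|S|$ of initial and bad states. A set of states is an \emph{inductive invariant} if it contains $I_S$ and is closed under $\to_S$. It is \emph{safe} if it is disjoint from $B_S$.

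\begin{definition}[\cite{pdh,source}]
Transition systems $S$ and $T$ are \emph{induction dual} with respect to a relation ${\models}\subseteq|S|\times|T|$ if the following hold for all $s,s'\in|S|$ and $p,p'\in|T|$.
\begin{enumerate}
\item[(ID1)] If $s\in I_S$, then $s\models p$.
\item[(ID2)] If $p\in I_T$, then $s\models p$.
\item[(ID3)] If $s\in B_S$ and $p\in B_T$, then $s\not\models p$.
\item[(ID4)] If $s\to_S s'$, $p\to_T p'$, $s\models p$, $s'\models p$ and $s\models p'$, then $s'\models p'$.
\end{enumerate}
\end{definition}

Sets $\Theta\subseteq|T|$ and $W\subseteq|S|$ act as conjunctions on the opposite system:
\[
\sem{\Theta}=\{s\in|S| : s\models p\text{ for all }p\in\Theta\},\qquad
\sem{W}=\{p\in|T| : s\models p\text{ for all }s\in W\}.
\]
We call sets of these two forms \emph{conjunctive}.

\subsection{Well-Definedness}

\begin{theorem}[{\cite[Theorem~4.3]{source}}]\label{thm:houdini}
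If $S$ and $T$ are induction dual, then at least one of them has a safe conjunctive inductive invariant.
\end{theorem}

\begin{proof}
Conjunctive sets and inductive invariants are both closed under arbitrary intersections, so $S$ has a least conjunctive inductive invariant $W$. If $W$ is safe, we are done. Otherwise $\sem W$ is safe by (ID3), and it contains $I_T$ by (ID2). To see that it is closed under transitions, let $p\in\sem W$ and $p\to_T p'$. The conjunctive set $W\cap\sem{\{p'\}}$ contains $I_S$ by (ID1). It is closed under $\to_S$ by (ID4), since a transition that starts in $W$ also ends in $W$ and so satisfies $p$ at both ends. By minimality this set is all of $W$, which means that $p'\in\sem W$.
\end{proof}

In the concrete setting of~\cite{source}, a state of $T$ is a finite set of predicates, read conjunctively. An invariant $\sem\Theta$ is then the conjunction of the predicates in $\bigcup\Theta$, which gives the theorem in its original wording.

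The Lagrangian $L(x,y)$ of primal-dual Houdini restricts $S$ and $T$ to sets of states determined by $x$ and $y$. Within this restricted pair, its value is $-1$ if the first system has no safe conjunctive inductive invariant, $1$ if the second has none, and $0$ otherwise. Conditions (ID1)--(ID4) are universal statements, so they survive restriction. By Theorem~\ref{thm:houdini}, the first two cases are exclusive.

\section{A Lagrangian for Fixed-Point Logic}\label{sec:fix}

This section concerns the soundness theorem for the Lagrangian $\Lfix$, for which~\cite{source} gives a proof sketch. Unlike the two preceding theorems, it needs a correction. We give a counterexample and then prove soundness for a modified Lagrangian.

\subsection{Problem Setting}

An input consists of a sentence $\varphi_0$ and equations
\[
P_1(\vec u_1)\overset{\xi_1}{=}\varphi_1;\ \dots;\ P_n(\vec u_n)\overset{\xi_n}{=}\varphi_n,
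\qquad \xi_i\in\{\mu,\nu\}.
\]
Each $\varphi_i$ is a prenex formula of linear integer arithmetic with only positive occurrences of $P_1,\dots,P_n$. For $i\ge1$, its free variables are among the $\ell_i$ parameters $\vec u_i$. A \emph{valuation} is a tuple $d$ of sets $d_i\subseteq\Z^{\ell_i}$. We order tuples by componentwise inclusion and write $d\models\psi$ for truth under $d$.

The equations are solved from right to left. For $i=n,\dots,0$ we define a monotone map $\ext$ that extends a tuple of length $i$ to a valuation. On full valuations it is the identity. For $g=(g_1,\dots,g_{i-1})$, put
\begin{equation}\label{eq:semantics}
F_g(A)=\{m\in\Z^{\ell_i} : \ext(g,A)\models\varphi_i(m)\},
\qquad
\ext(g)=\ext(g,\xi_iF_g),
\end{equation}
where $\mu F_g$ and $\nu F_g$ are the least and greatest fixed points of $F_g$. By the Knaster--Tarski theorem, they exist and are monotone in $g$, and $A\subseteq F_g(A)$ implies $A\subseteq\nu F_g$. The input is \emph{valid} if $\ext()\models\varphi_0$.

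A \emph{SAT skeleton}~\cite{fk} for a prenex formula is a finite tree that follows the quantifier prefix. At each $\exists$ it branches over a nonempty finite list of terms in the parameters and the preceding universal variables. An \emph{UNSAT skeleton} is defined dually. An UNSAT skeleton $\varrho$ and a SAT skeleton $\pi$ turn $\psi$ into a quantifier-free formula $\play\varrho\psi\pi$. Working from the outside in, each $\forall$ becomes the conjunction of the instances offered by $\varrho$, and each $\exists$ becomes the disjunction of those offered by $\pi$. The chosen term is also substituted in the rest of the opposing skeleton.

For each $i\ge1$, fix a set $\mathcal R_i$ of \emph{ranking functions} $\Z^{\ell_i}\to\N$. For a finite $R\subseteq\mathcal R_i$, write $v\succ_R m$ if $r(v)>r(m)$ for some $r\in R$. Write $U\succ_R m$ if this holds for every $v\in U$.

An element $x\in X$ consists of UNSAT skeletons $\varrho_0,\dots,\varrho_n$ for $\varphi_0,\dots,\varphi_n$ and a finite $R_i\subseteq\mathcal R_i$ for each $i$ with $\xi_i=\nu$. An element $y\in Y$ consists of SAT skeletons $\pi_0,\dots,\pi_n$ and a finite $R_i\subseteq\mathcal R_i$ for each $i$ with $\xi_i=\mu$. Both sets are ordered by adding branches and ranking functions.

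\subsection{Evaluation and a Counterexample}

Fix $x$ and $y$. A \emph{history} is a tuple $V$ of finite sets $V_i\subseteq\Z^{\ell_i}$, and $\vec\emptyset$ is the empty history. A call $P_i(m)$ is \emph{allowed} at $V$ if $V_i\succ_{R_i}m$. Given a rule $V[i,m]$ for updating the history, define valuations $E(V)$ by
\begin{equation}\label{eq:eval}
m\in E_i(V)\iff
\begin{cases}
E(V[i,m])\models\play{\varrho_i}{\varphi_i}{\pi_i}(m) & \text{if $P_i(m)$ is allowed at $V$,}\\
\xi_i=\nu & \text{otherwise.}
\end{cases}
\end{equation}
The Lagrangian has value $1$ if $E(\vec\emptyset)\models\play{\varrho_0}{\varphi_0}{\pi_0}$, and $-1$ otherwise. We consider two update rules, of which the first is that of~\cite{source}:
\begin{align*}
\Lfix:&\quad V[i,m]=(V_1,\dots,V_{i-1},V_i\cup\{m\},V_{i+1},\dots,V_n),\\
\Lres:&\quad V[i,m]=(V_1,\dots,V_{i-1},V_i\cup\{m\},\emptyset,\dots,\emptyset).
\end{align*}

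Under either rule there is no infinite chain of allowed calls, so~\eqref{eq:eval} is a well-founded recursion. Indeed, let $i$ be the least index called infinitely often in such a chain. From some point on $V_i$ only grows, so the later arguments $m_0,m_1,\dots$ of $P_i$ satisfy $m_a\succ_{R_i}m_b$ for all $a<b$. The vectors $(r(m_a))_{r\in R_i}$ then contradict Dickson's lemma, which says that every infinite sequence $w_0,w_1,\dots$ in $\N^q$ has $w_a\le w_b$ componentwise for some $a<b$.

\begin{definition}
The set $\mathcal R_i$ is \emph{fine} if for all distinct $v,m\in\Z^{\ell_i}$ there is $r\in\mathcal R_i$ with $r(v)>r(m)$.
\end{definition}

Theorem~7.2 of~\cite{source} asserts that $\sup_y\inf_x\Lfix(x,y)=1$ implies validity when all $\mathcal R_i$ are fine. The definition printed there omits the word ``distinct''. Without it no set is fine, and the assertion is vacuous. With it, the assertion is false.

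\begin{example}\label{ex:counter}
Let both $\mathcal R_i$ contain all functions $\Z\to\N$, and consider
\[
\varphi_0=P_2(0),\qquad P_1(u)\overset{\mu}{=}P_2(u);\quad P_2(u)\overset{\nu}{=}P_1(u).
\]
Solving the second equation gives $P_2=P_1$. The first then reads $P_1\overset{\mu}{=}P_1$, so both predicates are empty and the input is invalid. However, for every $x$ and $y$, the evaluation for $\Lfix$ is
\[
\bigl(P_2(0),(\emptyset,\emptyset)\bigr)\longrightarrow
\bigl(P_1(0),(\emptyset,\{0\})\bigr)\longrightarrow
\bigl(P_2(0),(\{0\},\{0\})\bigr)\longrightarrow\mathtt{true},
\]
because $0\not\succ_{R_2}0$. Hence $\Lfix$ is constantly $1$.
\end{example}

The repetition of $P_2(0)$ is accepted although the outer least fixed point was unfolded in between. The rule for $\Lres$ prevents this. The example concerns the Lagrangian as printed, and we make no claim about the implementation reported in~\cite{source}.

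\subsection{Soundness with Resets}

\begin{theorem}\label{thm:sound}
Assume that $\mathcal R_i$ is fine whenever $\xi_i=\nu$. If $\sup_y\inf_x\Lres(x,y)=1$, then the input is valid.
\end{theorem}

We test a witness $y$ against one increasing sequence of opponents and pass to the limit. Let $\varrho^k$ be the UNSAT skeleton that offers the constants $-k,\dots,k$ at every $\forall$. The following lemma handles the quantifiers.

\begin{lemma}\label{lem:limit}
Let $d^0\supseteq d^1\supseteq\cdots$ be valuations with intersection $d$, and let $\pi$ be a SAT skeleton for a prenex sentence $\psi$. If $d^k\models\play{\varrho^k}\psi\pi$ for infinitely many $k$, then $d\models\psi$.
\end{lemma}

\begin{proof}
We use induction on the number of quantifiers. A quantifier-free sentence has finitely many atoms, and $d^k$ agrees with $d$ on them for large $k$. If $\psi=\forall z.\psi'$, each integer $c$ contributes a conjunct for all $k\ge|c|$, so the induction hypothesis gives $d\models\psi'[c/z]$. If $\psi=\exists z.\psi'$, one of the finitely many branches of $\pi$ contributes a true disjunct for infinitely many $k$, and the induction hypothesis applies to that branch.
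\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Fix $y$ with $\Lres(x,y)=1$ for all $x$. By fineness, there is a chain $x_0\sqsubseteq x_1\sqsubseteq\cdots$ in which $x_k$ uses the skeletons $\varrho^k$ and, for each $i$ with $\xi_i=\nu$, has $v\succ_{R_i}m$ for all distinct $v,m\in\{-k,\dots,k\}^{\ell_i}$. Let $E^k$ be the evaluation~\eqref{eq:eval} for $(x_k,y)$.

\emph{Passing to the limit.}
We have $E^{k+1}(V)\subseteq E^k(V)$, by induction along the calls allowed for $x_k$. Such a call is still allowed for $x_{k+1}$, and its body, which is positive in the predicates, only gains conjuncts. A call that is not allowed for $x_k$ is true in $E^k$ if $\xi_i=\nu$, and false in both evaluations if $\xi_i=\mu$.

Put $G(V)=\bigcap_kE^k(V)$. Because of the reset, $G_i(V)$ depends only on $V_1,\dots,V_i$. Lemma~\ref{lem:limit} gives $G(\vec\emptyset)\models\varphi_0$. It also gives
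\begin{equation}\label{eq:unfold}
m\in G_i(V)\ \text{ and }\ (\xi_i=\mu\text{ or }m\notin V_i)
\quad\Longrightarrow\quad G(V[i,m])\models\varphi_i(m),
\end{equation}
since under these hypotheses the call is allowed for all large $k$. For $\mu$ this is because the call evaluates to true, and for $\nu$ it follows from the choice of $x_k$.

\emph{Solving the equations.}
We show by downward induction on $i$ that
\begin{equation}\label{eq:claim}
G(V)\subseteq\ext\bigl(G_1(V),\dots,G_i(V)\bigr)
\qquad\text{whenever }V_{i+1}=\dots=V_n=\emptyset.
\end{equation}
The case $i=n$ is trivial. The case $i=0$ says that $G(\vec\emptyset)\subseteq\ext()$, which proves the theorem because $\varphi_0$ is positive.

Assume~\eqref{eq:claim} for some $i\ge1$, and let $V_i=\dots=V_n=\emptyset$. Write $V^U$ for $V$ with its $i$-th component replaced by $U$, and put
\[
g=(G_1(V),\dots,G_{i-1}(V)),\qquad H(U)=G_i(V^U).
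\]
The induction hypothesis gives $G(V^U)\subseteq\ext(g,H(U))$. Taking $U=\emptyset$ and using~\eqref{eq:semantics}, we see that it suffices to prove $H(\emptyset)\subseteq\xi_iF_g$. The same inclusion, combined with~\eqref{eq:unfold}, gives
\begin{equation}\label{eq:step}
m\in H(U)\ \text{ and }\ (\xi_i=\mu\text{ or }m\notin U)
\quad\Longrightarrow\quad m\in F_g\bigl(H(U\cup\{m\})\bigr).
\end{equation}

Suppose that $\xi_i=\mu$. We prove $H(U)\subseteq\mu F_g$ by well-founded induction along the steps from $U$ to $U\cup\{m\}$ with $U\succ_{R_i}m$. Every $m\in H(U)$ gives such a step, so~\eqref{eq:step} yields $m\in F_g(\mu F_g)=\mu F_g$.

Suppose that $\xi_i=\nu$. Call $U$ \emph{reachable} if it arises from $\emptyset$ by finitely many steps from $U'$ to $U'\cup\{m\}$ with $m\in H(U')\setminus U'$. Let $A$ be the union of $H(U)$ over all reachable $U$. Each $m\in A$ lies in $H(U)\setminus U$ for some reachable $U$: if $m$ is already in $U$, go back to the step that inserted it. Then $U\cup\{m\}$ is reachable, and~\eqref{eq:step} gives $m\in F_g(A)$. Hence $A\subseteq F_g(A)$, and so $H(\emptyset)\subseteq A\subseteq\nu F_g$.
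\end{proof}

\section{Related Work and Concluding Remarks}\label{sec:related}

The framework and the statements of Theorems~\ref{thm:progress} and~\ref{thm:houdini} are due to Tsukada et al.~\cite{source}. Their progress proof already carries one inequality along a row of our matrix. The closest earlier result that we know is~\cite[Lemma~1]{alf}, stated for accumulation on the sample side with a realizable target, a consistent learner and an honest teacher. Determining the whole sign pattern removes the need for separate arguments, because the pattern is the same whichever side accumulates.

The pattern itself is not new. It is the half graph of model theory, and it defines the threshold dimension in learning theory. Hanneke, Livni and Moran~\cite{hlm} relate triangular submatrices to minimax theorems for infinite games. Assos et al.~\cite{erm} extract such a pattern from the phases of an oracle-based learner, and bound the number of iterations of double-oracle algorithms by threshold dimensions. Our proof applies the same idea to Algorithm~\ref{alg:pd}.

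Induction duality was introduced by Padon et al.~\cite{pdh}. The least conjunctive invariant is the one that Houdini~\cite{houdini} computes for a finite set of predicates. The proof in~\cite[Appendix~A]{source} also starts from this invariant, and our use of (ID4) is the same as theirs. That proof establishes a two-way correspondence between the invariant and its predicates, derives an alternative for each bad state of $T$, and combines the resulting invariants. Asking only whether $W$ contains a bad state makes these three steps unnecessary.

Strategy skeletons come from Farzan and Kincaid~\cite{fk}, and disjunctive well-foundedness from Podelski and Rybalchenko~\cite{pr}. Recording visited states, and discarding the records of inner fixed points when an outer one is unfolded, is standard in local model checking~\cite{cleaveland,winskel}. We borrow that device for $\Lres$. Kura and Unno~\cite[Section~6]{ku} recently analyzed the game of~\cite{source} through parity games, describing the winning condition by histories and disjunctively well-founded relations for the least fixed points. They observe that the original winning condition is unnecessarily restrictive. Section~\ref{sec:fix} concerns the finite evaluation, in which greatest fixed points are cut off as well, and argues directly from the fixed-point semantics. We have proved only soundness for $\Lres$. Its effect on a practical solver remains to be examined.

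\end{document}
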